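# Derivative free optimization via classification and recombination

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of $n$ parallel evaluations are needed to minimize a function on strings when we know only that each sublevel set is linearly separable. For functions without ties on a space of $N$ strings, the answer is $\Theta(1+\log N/\log n)$ once $n$ exceeds a fixed polynomial in the string length. For superpolynomial, subexponential batches, the leading constant is $1$.

The optimal order is achieved in polynomial time by fitting *any* consistent linear classifier and recombining pairs of strings that it accepts. In contrast, optimization by selective classification can require $\exp(\Omega(d^{1/3}))$ evaluations on strings of length $d$, even for a linear objective. The main tool is an inequality, derived from the Borsuk–Ulam theorem, which says that two-point crossover squares the fraction of a halfspace that a classifier has missed.

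## 1 Introduction

Suppose we want the best DNA sequence for some task, and can measure many sequences at once but only a few times. Suppose also that, at every quality threshold, a linear classifier separates the good sequences from the bad. The classifier may be different at each threshold. How many rounds of measurement does this assumption require?

The question arises from the work of Hashimoto, Yadlowsky and Duchi [1], who optimize by repeatedly classifying sublevel sets and apply their method to DNA binding. Their analysis protects the optimum by abstaining whenever two consistent classifiers disagree, and their rate depends on the disagreement coefficient. On strings this coefficient is exponential. Adding any single string to $\{x\in\{0,1\}^d:x_1=0\}$ gives another halfspace, so under the uniform distribution the coefficient is at least $2^{d-1}$.

We show that the optimum does not need protection. A classifier may discard it, because what was wrongly discarded can be rebuilt from pieces of what was kept.

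### 1.1 Problem statement and approach

Let $\mathcal X=A^d$, where $|A|=q\ge2$ and $d\ge2$. Throughout,
$$N=q^d,\qquad D=dq,\qquad K=d^2q^4,$$
and $C$ denotes a numerical constant. A function is *additive* if it has the form $w(x)=\sum_i w_i(x_i)$. A *halfspace* is a set $\{w\le0\}$ with $w$ additive. These are the linear classifiers on the one-hot features used in [1], and they have VC dimension at most $D$.

We call $f:\mathcal X\to\mathbb R$ *linearly classifiable* if every set $\{f\le\alpha\}$ is a halfspace. Examples include increasing transformations of additive scores, ratios of additive scores with positive denominator, and maxima or medians of per-position scores.

Plateaus must be limited, since a function that is constant except at one string is linearly classifiable. For $\kappa\ge2$, we call $f$ *$\kappa$-regular* if
$$|\{f\le\alpha\}|\le\kappa\,|\{f<\alpha\}|\qquad\text{for all }\alpha>\min f.$$
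Injective functions are $2$-regular. If every non-optimal string can be improved by changing one letter, then $f$ is $D$-regular.

An algorithm evaluates $f$ at $n$ strings in each of $T$ rounds. It *succeeds* if it evaluates an exact minimizer. Our method uses the following form of two-point crossover.

**Definition 1 (Splice).** Given a nonempty $G\subseteq\mathcal X$, draw $z,z'\in G$ and a pair of positions $i<j$, independently and uniformly. Copy $z$ strictly between $i$ and $j$, copy $z'$ outside $[i,j]$, and put independent uniform letters at $i$ and $j$. The result is a *splice* of $G$, and $p_G$ denotes its distribution.

> **Algorithm 1: Classification with recombination**
>
> **Require:** batch size $n=2m$ and quantile parameter $\rho$.
>
> 1. Set $G_0=\mathcal X$.
> 2. For $t=1,\dots,T$:
>    - Evaluate $m$ independent uniform draws from $G_{t-1}$. Let $\alpha_t$ be the $\lceil2\rho m\rceil$-th smallest value.
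>    - Evaluate $m$ independent splices of $G_{t-1}$.
>    - Let $G_t$ be any halfspace that agrees with $\{f\le\alpha_t\}$ on these $n$ strings.
> 3. Return the best string evaluated.

### 1.2 Related work

Existing analyses of optimization through learned models impose conditions beyond realizability. These include a small disagreement coefficient [1], weak dependence between the classifier's errors and the target region [2], and kernel regularity of the class probabilities [3]. Awasthi et al. [4] assume that a learned model covers its target up to a polynomial factor. Theorem 1 proves a coverage property of this kind.

Comparison-based methods optimize a single unknown linear function over any subset of the cube [5, 6]. They use the fact that all level sets share a normal vector, which fails here.

Injective linearly classifiable functions on $\{0,1\}^d$ are the *threshold* functions of Hammer et al. [7]. A natural sequential approach to them is pure adaptive search [8], with the knapsack walk of Morris and Sinclair [9] as the sampler. That approach spends a mixing time's worth of rounds on each halving of the sublevel set. De, Diakonikolas and Servedio [10] learn small halfspaces to relative error, but they are given uniform positive examples, which an optimizer must produce for itself. We know of no earlier determination of the round complexity of this class.

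Our proofs borrow several devices. The sphere of two-cut partitions comes from necklace splitting [11], and counting pairs through complementary offspring is the encoding idea used in [9]. We use the branching program approximation of Gopalan, Klivans and Meka [12], which builds on [13], and Dyer's sampler [14]. Our lower bound uses a variant of LeadingOnes, a standard example in parallel black-box complexity [15].

### 1.3 Contributions

We prove that recombination repairs classification errors (Theorem 1) and deduce that Algorithm 1 converges linearly with arbitrary empirical risk minimizers (Theorem 2). For linear classifiers on strings, this answers the question in [1] of whether such minimizers can replace selective classifiers.

We then determine the tradeoff between rounds and batch size, including its leading constant (Theorems 3 and 4). For binary strings without ties, we also give a deterministic method with $O(d^2)$ evaluations (Theorem 5). Finally, we show that selective classification fails on strings, and that quadratic separability is not enough for any algorithm (Section 4). All our algorithms use only the order of the observed values.

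## 2 Repairing cuts via recombination

Discarding everything that a classifier rejects is unstable. If the classifier misses a fraction $\epsilon$ of the current sublevel set, and the next sublevel set is $\rho$ times as large, the missed fraction can grow to $\epsilon/\rho$. We first give a bound that reverses this growth, and then apply it to Algorithm 1.

### 2.1 Error squaring bound

The bound needs only one property of halfspaces.

**Definition 2.** A set $S\subseteq\mathcal X$ is an *exchange set* if, whenever two strings in $S$ swap their letters on some set of positions, at least one of the two resulting strings lies in $S$.

A swap preserves $w(x)+w(y)$ for additive $w$, so halfspaces are exchange sets. For $q=2$ this is the classical notion of 2-asummability [16].

**Theorem 1.** *Let $S$ be a nonempty exchange set and let $G\subseteq\mathcal X$ be any nonempty set. Then*
$$\left|\left\{x\in S:\ p_G(x)<\frac{|S|}{K|G|^2}\right\}\right|\ \le\ \frac{K\,|S\setminus G|^2}{|S|}.$$

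Suppose $G$ is about as large as $S$ and misses a fraction $\epsilon$ of it. Then splices of $G$ reach all but a fraction $K\epsilon^2$ of $S$, at about $1/K$ times the uniform density or more. The set $S$ may be exponentially small in $\mathcal X$, and the missed part may be chosen adversarially.

The proof shows that any two strings of $S$ can be crossed over, with changes at the cut points, so that the offspring lie both in $G$ or both in $S\setminus G$. Only about $K|S\setminus G|^2$ pairs can be of the second kind. For the other pairs, reversing the crossover produces the original strings from $G$. Section A.1 gives the details.

### 2.2 Convergence with empirical risk minimizers

**Theorem 2.** *Let $f$ be linearly classifiable and $\kappa$-regular. Let $\delta\in(0,1/2)$ and $0<\rho\le1/(10\kappa)$, and suppose*
$$n\ \ge\ CK^2\rho^{-4}\big(D\log(D/\rho)+\log(1/\delta)\big).$$
*However the consistent halfspaces are chosen, Algorithm 1 succeeds with probability at least $1-\delta$ within*
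$$T=\left\lceil\frac{\log N}{\log(1/(5\kappa\rho))}\right\rceil$$
*rounds. If the halfspaces are found by linear programming, the algorithm can be implemented in expected time polynomial in $n$ and $D$.*

For a fixed alphabet and injective $f$, batches of size $O(d^5\log d)$ therefore give $O(d)$ rounds. For $n\ge d^6$ and large $d$, the choice $\rho=n^{-1/30}$ gives $O(1+d/\log n)$ rounds.

Theorem 1 controls false negatives directly. It also controls false positives, which could otherwise hide where the algorithm never samples. To detect them, we apply it to a halfspace interpolated between the classifier and the truth (Section A.2).

## 3 Optimal use of batches

### 3.1 Large batches

Repeating the repair step $r$ times raises the error to the power $2^r$ and uses no evaluations. This lets one round shrink the sublevel set by almost the full factor $n$. It also works without linear separability.

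**Theorem 3.** *Fix $T\ge1$, $\kappa\ge2$ and $\delta\in(0,1/2)$. Put $\ell=(\log N)/T$ and $\Lambda=\log(\kappa D/\delta)$. There is a $T$-round algorithm with batch size*
$$n\ \le\ N^{1/T}\exp\big(C\sqrt{\ell\Lambda}+C\Lambda\big)$$
*that succeeds with probability at least $1-\delta$ on every $\kappa$-regular function whose sublevel sets are exchange sets.*

This algorithm enumerates $\mathcal X$, and we claim no computational efficiency for it. Its use of evaluations is nearly optimal.

**Theorem 4.** *If a randomized algorithm succeeds with probability at least $1/2$ on every injective linearly classifiable function, then $(nd+1)^T\ge N$.*

Section A.3 proves both theorems and the following consequence.

**Corollary 1.** *Fix $q$ and let $d\to\infty$. Let $T^*(n)$ be the fewest rounds in which an algorithm can succeed with probability $2/3$ on every injective linearly classifiable function.*

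1. *If $n\ge d^6$, then $T^*(n)=\Theta(1+\log N/\log n)$, and Algorithm 1 attains this order.*
2. *If $n=d^{\omega(1)}$ and $n=N^{o(1)}$, then $T^*(n)=(1+o(1))\log N/\log n$.*
3. *For fixed $T$, the smallest sufficient batch size is $N^{1/T+o(1)}$.*

Thus the problem has the same leading-order tradeoff as parallel search in a sorted list of length $N$.

### 3.2 Small batches

For binary strings without ties, comparisons between neighbors give a simpler method. From any $x_0$, form $x_{t+1}$ by flipping at once every bit of $x_t$ whose individual flip lowers $f$. This is the bottom-antipodal rule, which can take exponentially many steps on general completely unimodal functions [17].

**Theorem 5.** *If $q=2$ and $f$ is injective and linearly classifiable, then $x_{2d}$ is the minimizer. Hence $2d+1$ rounds of $d+1$ evaluations suffice.*

The proof in Section A.4 shows that every two steps halve the number of better strings. Together with Theorem 4, this determines $T^*(n)$ up to a factor $O(\log d)$ when $q=2$ and $d<n<d^6$.

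## 4 Limits of abstention and of richer classifiers

The selective method of [1] samples strings in proportion to weights that start at $1$. In each round, it multiplies a string's weight by $1-\eta$ if every classifier consistent with the data places that string above the current threshold. On strings, the method itself can fail, and not only its analysis.

**Theorem 6.** *Let $q=2$, $d=2h$, $J=\lfloor h^{1/3}\rfloor$ and $f(x)=x_1+\dots+x_h$. Run the selective method with halfspaces, any $\eta\in[0,1]$ and any thresholds $\alpha_t\ge0$. With at most $e^{J/8}/4$ evaluations in total, it succeeds with probability at most $e^{-J/2}$.*

This objective is $D$-regular, so Algorithm 1 minimizes it in polynomial time. The selective method fails because the irrelevant coordinates supply a consistent classifier in favor of too many poor strings.

The positive results do not extend to classifiers with pairwise interactions.

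**Proposition 1.** *For every algorithm making $Q$ evaluations on $\{0,1\}^d$, there is an injective $f$ on which it succeeds with probability at most $Q/N$, and whose sublevel sets all have the form $\{P<0\}$ with $\deg P\le2$.*

Both proofs are in Section A.5.

## 5 Discussion

On strings, linear separability of the sublevel sets and a bound on plateaus are enough for fast batched optimization. Recombination takes over the role that abstention plays in [1].

Several questions remain. We have not optimized the batch size in Theorem 2, and it is far above the sizes used experimentally in [1]. We do not know whether the constant in Corollary 1(2) can be attained in time polynomial in $n$. Our results also assume noiseless evaluations and exact separability, or the exact exchange property.

## A Supplementary materials

### A.1 The error squaring bound

Say that a tuple $(z,z',i,j)$ with $i<j$ *fits* $x$ if $x$ agrees with $z$ strictly between $i$ and $j$, and with $z'$ outside $[i,j]$.

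**Lemma A.1.** *Let $S$ be an exchange set with $S\subseteq G\cup B$, and let $x,y\in S$. There are positions $i<j$ and strings $z,z'$, both in $G$ or both in $B$, such that $(z,z',i,j)$ fits $x$ and $(z',z,i,j)$ fits $y$.*

*Proof.* For a unit vector $u\in\mathbb R^3$, divide $[0,d]$ into consecutive intervals of lengths $du_1^2,du_2^2,du_3^2$. Let $P(u)$ be the union of the intervals whose coordinate of $u$ is positive. Let $\mu_k(u)$ be the length of $P(u)\cap[k-1,k]$. Each $\mu_k$ is continuous, and $\mu_k(-u)=1-\mu_k(u)$.

Form a random string $Z(u)$ by taking its $k$-th letter from $x$ with probability $\mu_k(u)$ and from $y$ otherwise, independently over $k$. The functions
$$g(u)=\Pr(Z(u)\in G),\qquad b(u)=\Pr(Z(u)\in B)$$
are continuous. We can couple $Z(u)$ and $Z(-u)$ as the two results of one swap between $x$ and $y$. At least one of them lies in $S$, so
$$g(u)+b(u)+g(-u)+b(-u)\ge1.$$

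By the Borsuk–Ulam theorem, a continuous map from the 2-sphere to $\mathbb R^2$ takes equal values at some antipodal pair. Choose $u$ with $g(u)=g(-u)$ and $b(u)=b(-u)$. One of these two common values is positive. Hence there are possible outcomes $z$ of $Z(u)$ and $z'$ of $Z(-u)$ that lie both in $G$ or both in $B$.

Up to endpoints, at least one of $P(u)$ and $P(-u)$ is an interval, possibly empty. By symmetry assume it is $P(u)$. Then there are $i<j$ such that $\mu_k(u)=1$ for $i<k<j$ and $\mu_k(u)=0$ outside $[i,j]$. (If $P(u)$ lies within one unit cell, use that position and an adjacent one.) Between $i$ and $j$, the string $z$ copies $x$ and $z'$ copies $y$. Outside $[i,j]$ their roles are reversed. ∎

*Proof of Theorem 1.* For $F\subseteq\mathcal X$, let $c_F(x)$ count the tuples that fit $x$ and have $z,z'\in F$. Put
$$a_F(x)=\frac{c_F(x)}{\binom d2q^2}.$$
Then $a_F=|F|^2p_F$ when $F$ is nonempty, and $\sum_xa_F(x)=|F|^2$ in every case.

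Let $B=S\setminus G$ and fix $x\in S$. Lemma A.1 assigns to each $y\in S$ a tuple counted by $c_G(x)$ or $c_B(x)$. This tuple determines $y$ except at two positions. Therefore
$$|S|\le q^2\big(c_G(x)+c_B(x)\big)\le\frac K2\big(a_G(x)+a_B(x)\big).$$
So $a_G(x)<|S|/K$ implies $a_B(x)>|S|/K$. The latter holds for at most $K|B|^2/|S|$ strings. ∎

### A.2 Convergence of Algorithm 1

We begin with the choice of threshold.

**Lemma A.2.** *Let $0<\beta\le1/4$, and let $\alpha$ be the $\lceil2\beta m\rceil$-th smallest value of $f$ among $m$ independent uniform draws from a set $E$. With probability at least $1-2e^{-\beta m/3}$,*
$$|E\cap\{f\le\alpha\}|\ge\beta|E|\qquad\text{and}\qquad|E\cap\{f<\alpha\}|\le4\beta|E|.$$

*Proof.* Generate the values by applying their quantile function to independent uniform variables on $[0,1]$. Both inequalities hold if the corresponding order statistic of these variables lies in $[\beta,4\beta]$. Chernoff bounds give probability at most $e^{-\beta m/3}$ that it is smaller and at most $e^{-\beta m/2}$ that it is larger. ∎

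The next lemma is the familiar fact that a generic segment crosses a hyperplane arrangement one hyperplane at a time.

**Lemma A.3.** *Let $S,H$ be halfspaces and let $0\le k\le|S\triangle H|$ be an integer. Some halfspace $H'$ satisfies $S\triangle H'\subseteq S\triangle H$ and $|S\triangle H'|=k$.*

*Proof.* Choose nowhere vanishing additive functions $w,v$ that define $S,H$. Evaluations at two distinct strings are linearly independent functionals on the space of additive functions. A small perturbation of $v$ therefore makes all the ratios $v(x)/w(x)$ distinct without changing $H$. As $\lambda$ goes from $0$ to $1$, the function $(1-\lambda)w+\lambda v$ changes sign exactly at the strings of $S\triangle H$, once each and at distinct times. ∎

For the rest of this section, set
$$\epsilon=\frac{\rho^2}{80K},\qquad\gamma=\frac{\epsilon\rho^2}{16K}=\frac{\rho^4}{1280K^2}.$$
We now show that splices expose every inaccurate halfspace.

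**Lemma A.4.** *Let $s\ge1/\epsilon$. Suppose a halfspace $S$ and a set $G$ satisfy*
$$(1-\epsilon)\rho s\le|S|\le s,\qquad|G|\le(1+\epsilon)s,\qquad|S\setminus G|\le\epsilon s.$$
*Then every halfspace $H$ with $|H\triangle S|>\epsilon|S|$ has $p_G(H\triangle S)\ge\gamma$.*

*Proof.* Apply Lemma A.3 with $k=\lfloor\epsilon|S|\rfloor+1\le2\epsilon s$. Both $S$ and the resulting $H'$ have size at least $\rho s/2$, and $|H'\setminus G|\le3\epsilon s$.

Apply Theorem 1 to each of $S$ and $H'$. Apart from at most
$$\frac{K(1+9)\epsilon^2s^2}{\rho s/2}=\frac{\epsilon\rho s}{4}$$
exceptions, every $x\in S\cup H'$ satisfies
$$p_G(x)\ge\frac{\rho s/2}{K|G|^2}\ge\frac{\rho}{4Ks}.$$
Since $k\ge\epsilon\rho s/2$, this bound holds for at least $\epsilon\rho s/4$ strings of $S\triangle H'\subseteq S\triangle H$. Their total probability is at least $\gamma$. ∎

*Proof of Theorem 2.* We use the net theorem of [18]. For a class of VC dimension at most $D$, a sample of size $C\gamma^{-1}(D\log(1/\gamma)+\log(1/\delta'))$ meets every member of probability at least $\gamma$, except with probability $\delta'$.

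Let $S_0=\mathcal X$ and $S_t=\{f\le\alpha_t\}$. We show that, until a minimizer is evaluated, each round preserves
$$|G_t\triangle S_t|\le\epsilon|S_t|,\qquad|S_t|\le(5\kappa\rho)^tN,\tag{1}$$
except with conditional probability $\delta/D$. Assume (1) at time $t$, and write $G=G_t$ and $s=|S_t|$.

If $s<1/\epsilon$, then $G=S_t$. The uniform draws then find a minimizer except with probability $e^{-\epsilon m}$. So assume $s\ge1/\epsilon$.

Let $L=\{f<\alpha_{t+1}\}$. On the event of Lemma A.2 with $\beta=\rho$,
$$|S_{t+1}|\ge\rho(1-\epsilon)s,\qquad|L\cap G|\le4\rho(1+\epsilon)s<|S_t\cap G|.$$
The second inequality shows that some string of $S_t$ has value at least $\alpha_{t+1}$. Hence $L\subseteq S_{t+1}\subseteq S_t$, and
$$|L|\le4\rho(1+\epsilon)s+\epsilon s\le5\rho s.$$
If $L$ is empty, the observed value $\alpha_{t+1}$ is the minimum. Otherwise regularity gives $|S_{t+1}|\le5\kappa\rho s$.

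Lemma A.4 now applies to $S_{t+1}$ and $G$. The splices are independent of $\alpha_{t+1}$, and the sets $H\triangle S_{t+1}$ form a class of VC dimension at most $D$. By the net theorem, every consistent halfspace therefore satisfies the first part of (1). Since $\rho,\epsilon\ge\gamma$, the assumed batch size makes the total failure probability of the round at most $\delta/D$.

We have $T\le D$, so the overall failure probability is at most $\delta$. Outside this event, if no minimizer had been evaluated after $T$ rounds, then (1) would give $|S_T|\le1$. But $S_T$ would contain both a minimizer and an evaluated non-minimizer, a contradiction.

It remains to sample uniformly from a halfspace, which we do by Dyer's rounding [14]. Write $G=\{x:\sum_iw_i(x_i)\le\theta\}$ with $\min_aw_i(a)=0$ for every $i$. The set $G$ contains a positive example, so $\theta\ge0$. If $\theta=0$, then $G$ is a product set and sampling is immediate. Otherwise let
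$$\widetilde G=\Big\{x:\sum_i\lfloor d^2w_i(x_i)/\theta\rfloor\le d^2\Big\}\supseteq G.$$
Dynamic programming samples uniformly from $\widetilde G$ in expected polynomial time. A string in $\widetilde G\setminus G$ has weight at most $\theta+\theta/d$ and has a letter of weight above $\theta/d$. Replacing that letter by one of weight zero gives a string in $G$. Thus $|\widetilde G|\le D|G|$, and rejection sampling takes at most $D$ trials in expectation. ∎

### A.3 The tradeoff between rounds and batch size

The first lemma supplies a small hypothesis class for exchange sets. It is the rounding argument of [12], written for a general alphabet.

**Lemma A.5.** *There is a family $\mathcal B$ of subsets of $\mathcal X$ with $\log|\mathcal B|\le D^4$ such that every exchange set $S$ is contained in a member of size at most $3|S|$.*

*Proof.* For a prefix $u$ of length $i$, define the residual $S_u=\{v:uv\in S\}$. The residuals at level $i$ form a chain under inclusion. Indeed, if $v\in S_u\setminus S_{u'}$ and $v'\in S_{u'}\setminus S_u$, then $uv$ and $u'v'$ violate the exchange property.

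At each level, group the nonempty residuals $R$ by the value of $\lfloor\log|R|/\log(1+1/d)\rfloor$. Let $R^\uparrow$ be the largest residual in the group of $R$, and let $\emptyset^\uparrow=\emptyset$. Then $R\subseteq R^\uparrow$ and $|R^\uparrow|\le(1+1/d)|R|$. Each level has at most $2+2d^2\log q\le D^2$ such representatives.

Use the representatives as the states of a layered automaton that starts at $S$. On reading a letter $a$, it moves from $R$ to $\{v:av\in R\}^\uparrow$. It accepts if its final state is nonempty. By backward induction, the set accepted from a state $R$ at level $i$ contains $R$ and has size at most $(1+1/d)^{d-i}|R|$. So the automaton accepts a superset of $S$ of size at most $e|S|$.

Let $\mathcal B$ consist of all sets accepted by layered automata of width $W=D^2$. There are at most $W^{dqW}2^W\le e^{D^4}$ of them. ∎

*Proof of Theorem 3.* We may assume $T\le D$, since at $T=D$ the claimed batch size is already $e^{O(\Lambda)}$. Let $M=2^r$ be the least power of two with $M\ge2+\sqrt{\ell/\Lambda}$. In this proof, set
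$$\rho=\frac{N^{-1/T}}{13\kappa},\qquad\xi=\Big(\frac{\rho}{24K}\Big)^{1/(M-1)},\qquad\epsilon=\frac{\xi}{6K},\qquad\gamma=\frac{\epsilon\rho}{4(3K)^M}.$$
Note that $\rho\le1/26$ and $\xi^M=\epsilon\rho/4$. Use $n=2m$, where $m=\lceil3\gamma^{-1}(D^4+\log(3D/\delta))\rceil$. Then
$$\log n\le\ell+\frac{\ell}{M-1}+O(M\Lambda)=\ell+O\big(\sqrt{\ell\Lambda}+\Lambda\big),$$
as required.

The algorithm maintains a set $G$ that is related to the current sublevel set $S$ by
$$|G|\le3|S|,\qquad|S\setminus G|\le\epsilon|S|.\tag{2}$$
Initially $G=S=\mathcal X$. Each round has three steps.

*Repair.* Put $s=|G|/3$, so that $|S|/6\le s\le|S|$. Starting from $E_0=G$, define
$$E_{k+1}=\{x:|E_k|^2p_{E_k}(x)\ge s/K\}.$$
Summing probabilities gives the first inequality below, and Theorem 1 gives the second:
$$\frac{K|E_{k+1}|}{s}\le\Big(\frac{K|E_k|}{s}\Big)^2,\qquad\frac{K|S\setminus E_{k+1}|}{s}\le\Big(\frac{K|S\setminus E_k|}{s}\Big)^2.$$
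At $k=0$, the quantities in parentheses are at most $3K$ and $\xi<1$ respectively. So every $E_k$ is nonempty, and $E=E_r$ satisfies
$$|E|\le(3K)^M|S|,\qquad|S\setminus E|\le\epsilon\rho|S|/4.\tag{3}$$

*Threshold.* Let $\beta=\rho|G|/|E|$. By (2) and (3), $\gamma\le\beta\le6\rho<1/4$. Evaluate $m$ uniform draws from $E$ and choose $\alpha$ as in Lemma A.2. Put $S'=\{f\le\alpha\}$ and $L=\{f<\alpha\}$. Except with probability $2e^{-\gamma m/3}$,
$$|S'|\ge\rho|S|/2,\qquad|L\cap E|\le12\rho|S|<|S\cap E|.$$
As in the proof of Theorem 2, it follows that $S'\subseteq S$ and $|L|\le13\rho|S|$. So either a minimizer has been evaluated or $|S'|\le N^{-1/T}|S|$.

*Classification.* In the same round, evaluate another $m$ independent uniform draws from $E$. Let $G'$ be a smallest member of $\mathcal B$ that contains all of these draws with value at most $\alpha$. Lemma A.5 gives $|G'|\le3|S'|$. A union bound over $\mathcal B$ gives $|(S'\cap E)\setminus G'|\le\gamma|E|$, except with probability $e^{D^4-\gamma m}$. Then (3) yields
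$$|S'\setminus G'|\le\epsilon\rho|S|/2\le\epsilon|S'|.$$
Thus $G'$ and $S'$ satisfy (2).

Each round fails with probability at most $\delta/D$. If an earlier failure leaves a step undefined, the algorithm stops. If there were no failure and no success in $T$ rounds, the last sublevel set would have at most one element. It would also contain a minimizer and an evaluated non-minimizer, a contradiction. ∎

*Proof of Theorem 4.* Order the alphabet, and let $\operatorname{lex}(x)\in\{0,\dots,N-1\}$ be the lexicographic rank of $x$. Lexicographic rank is additive, even when each position has its own order on the alphabet. Let $\operatorname{lcp}$ denote the length of the longest common prefix. For $z\in\mathcal X$, define
$$f_z(x)=N\big(d-\operatorname{lcp}(x,z)\big)+\operatorname{lex}(x).$$
This function is injective and is minimized at $z$.

To see that it is linearly classifiable, fix $y$ and let $k=\operatorname{lcp}(y,z)$. At each position $i\le\min(k+1,d)$, move $z_i$ to the front of the alphabet. The set $\{f_z\le f_z(y)\}$ is the initial segment ending at $y$ in the resulting lexicographic order, so it is a halfspace.

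Fix a deterministic algorithm. The answers to a batch are determined by the longest prefix of $z$ that is also a prefix of some string in the batch. There are at most $nd+1$ possibilities for this prefix. Over all $z$, the algorithm therefore evaluates at most
$$n\sum_{t=0}^{T-1}(nd+1)^t\le\frac{(nd+1)^T}{d}$$
different strings. For uniform $z$, it succeeds with probability at most $(nd+1)^T/(dN)$. Averaging over random seeds gives the same bound for randomized algorithms. Since $d\ge2$, the theorem follows. ∎

*Proof of Corollary 1.* All lower bounds follow from Theorem 4. For the first upper bound, use Theorem 2 with $\rho=n^{-1/30}$. For the second, fix $\zeta>0$ and use Theorem 3 with $T=\lceil(1+\zeta)\log N/\log n\rceil$. Then $\ell\le(\log n)/(1+\zeta)$ and $\Lambda=o(\log n)$, so batches of size $n$ suffice for large $d$. For the third, note that $\Lambda=o(\ell)$ when $T$ is fixed. ∎

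### A.4 Convergence with small batches

*Proof of Theorem 5.* Let $L_t=\{f<f(x_t)\}$ and $S_t=L_t\cup\{x_t\}$. Both are halfspaces. A suitable convex combination of nowhere vanishing functions defining them gives an additive $w_t$ that is negative on $L_t$, zero at $x_t$ and positive elsewhere.

Flipping one bit of $x_t$ lowers $w_t$ if it lowers $f$, and raises $w_t$ otherwise. Hence $x_{t+1}$ is the unique minimizer of $w_t$. If $L_t$ is nonempty, then $S_{t+1}\subseteq L_t$. Otherwise $x_{t+1}=x_t$. Let $I_t$ be the set of positions where $x_t$ and $x_{t+1}$ differ. We use two facts.

(a) *If $y$ agrees with $x_t$ on $I_t$, then $y\notin L_t$.* Outside $I_t$, the letters of $x_t$ already minimize $w_t$. So $w_t(y)\ge w_t(x_t)=0$.

(b) *If $L_t\ne\emptyset$, $y\in S_{t+1}$, and $y'$ agrees with $y$ outside $I_{t+1}$, then $y'\in L_t$.* Obtain $y''$ from $y$ by copying $x_{t+2}$ on $I_{t+1}$. These letters minimize $w_{t+1}$, so $y''\in S_{t+1}\subseteq L_t$. They also maximize $w_t$, so $w_t(y')\le w_t(y'')<0$.

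Partition the cube into subcubes whose free positions are $I_{t+1}\cup I_{t+2}$. Let $F$ be one that meets $L_{t+2}$. Two applications of (b) give $F\subseteq L_t$.

Choose $y\in F$ opposite to $x_{t+2}$ at every free position, and let $\bar y$ be its antipode in $F$. Then $y$ agrees with $x_{t+1}$ on $I_{t+1}$, and $\bar y$ agrees with $x_{t+2}$ on $I_{t+2}$. By (a) and $L_{t+2}\subseteq L_{t+1}$, neither lies in $L_{t+2}$. Thus $w_{t+2}(y)+w_{t+2}(\bar y)\ge0$.

This sum is the same for every antipodal pair in $F$, so at most half of $F$ lies in $L_{t+2}$. Summing over subcubes gives $|L_{t+2}|\le|L_t|/2$. Since $|L_0|<2^d$, the set $L_{2d}$ is empty. ∎

### A.5 Lower bounds for selective and quadratic classifiers

*Proof of Theorem 6.* Write strings as $(u,y)$ with $u,y\in\{0,1\}^h$, so that $f(u,y)=|u|$. Let $\sigma(y,y')=1-2\operatorname{dist}(y,y')/h$, where $\operatorname{dist}$ is Hamming distance.

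At the start of a round, call $y$ *fresh* if $|\sigma(y,y')|<1/(2J)$ for every evaluated string $(u',y')$. By Hoeffding's inequality, one evaluation spoils at most a fraction $2e^{-h/(8J^2)}\le2e^{-J/8}$ of all $y$. Within the stated budget, at least half of them are fresh.

For fresh $y$ and any $\alpha\ge0$, consider the halfspace
$$\big\{(u',y'):\ |u'|-J\sigma(y,y')\le\lfloor\alpha\rfloor+\tfrac12\big\}.$$
It agrees with $\{f\le\alpha\}$ on all evaluated strings, and it contains every $(u,y)$ with $|u|\le J$. A fresh $y$ was also fresh in all earlier rounds, so these strings have never been downweighted.

The total weight is therefore at least $2^J2^{h-1}$, while the minimizers have total weight at most $2^h$. Each draw is a minimizer with probability at most $2^{1-J}$. A union bound gives success probability at most $e^{J/8}2^{-J-1}\le e^{-J/2}$. ∎

*Proof of Proposition 1.* Let $f_z(z)=-1$, and let $f_z(x)=\operatorname{lex}(x)$ for $x\ne z$. Every nonempty sublevel set has the form $\{z\}\cup\{\operatorname{lex}\le k\}$ for an integer $k\ge-1$. If $\operatorname{lex}(z)\le k$, this is a halfspace. Otherwise it equals
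$$\Big\{x:\ \big(\operatorname{lex}(x)-k-\tfrac12\big)\big(\operatorname{dist}(x,z)-\tfrac12\big)<0\Big\}.$$
Until $z$ is evaluated, the answers do not depend on $z$. For uniform $z$, any $Q$ evaluations therefore find it with probability at most $Q/N$. ∎
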